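# THE PRICE OF HARD LABELS IN LARGE DIMENSIONAL TRANSFER LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In large dimensional transfer learning, a least squares support vector machine performs best when each source class receives its own real-valued label. The usual practice is cruder: source data are merged into one of the two target classes, or left out. This article determines the worst-case cost of that practice. For $n$ samples of dimension $p$ from a Gaussian mixture with bounded means, an explicit merging always retains a fraction of order $(p/n)^{1/3}$ of the optimal signal-to-noise ratio. On some mixtures no merging does better, whatever algorithm is then trained. With $q$ label values the exponent is $1/(q+1)$, and making up for the loss takes $(n/p)^{1/q}$ times more data.

***Index Terms***— Transfer learning; large dimensional statistics; source selection; coarse labels.

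## 1. INTRODUCTION

Transfer learning uses well sampled *source* classes to help separate two poorly sampled *target* classes. Couillet [1] studied a least squares support vector machine (LS-SVM) trained on all classes at once, and computed the real label that each class should receive. In the experiments of [1], these labels outperform one fixed assignment of $\pm1$ labels. A user of an ordinary binary classifier has more freedom than that, and may flip, split, subsample or drop any source class. How much do real labels gain over the *best* such choice?

Later work has concentrated on real-valued parameters. Label optimization was extended to multi-task learning in [2], and a cavity calculation [3] indicates that a label-optimized matched filter is Bayes optimal. Optimal source weights for discriminant analysis are derived in [4], and dataset selection for weighted ridge regression is studied in [5]. Separately, [6] gives algorithms for learning from sufficiently informative coarse labels, and [7] explains a benefit of fine-grained pretraining labels for neural networks. We know of no earlier matching bounds on the loss incurred by an optimally chosen coarsening of the source labels.

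We successively (i) convert the labels of [1] into $q$ values at the cost of a factor of order $(n/p)^{1/(q+1)}$ in signal-to-noise ratio, (ii) prove that no learning algorithm can avoid this factor, and (iii) show that the matched filter attains the optimal exponent exactly when $q$ is even. One ingredient of (i), unbiased rounding to a geometric grid, is borrowed from gradient compression [8]. Step (ii) applies a standard second moment argument to a mixture built so that every source class is indispensable.

## 2. MODEL AND PRELIMINARIES

There are $k$ classes, and the samples of class $\mathcal C_a$ are independent $\mathcal N(\mu_a,I_p)$ vectors. Their means have a fixed Gram matrix $\mathcal M$ and an unknown orientation. That is, $\mu_a=O\mu_a^0$ for fixed $\mu_a^0\in\mathbb R^k\subset\mathbb R^p$ and an unknown orthogonal matrix $O$. The targets are $\mathcal C_{t_1},\mathcal C_{t_2}$, and $\Delta=\mu_{t_1}-\mu_{t_2}\ne0$. The *accuracy* of a classifier is its correct classification rate on an equal mixture of the two targets.

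Class $a$ has a *mass* $d_a>0$ and contains $n_a=\lfloor sd_ap\rfloor$ samples. We write $c_0=\sum_a d_a$ and $c_a=d_a/c_0$. The setting of [1] is $s=1$, for which $n/p\to c_0$. Taking $s>1$ means collecting $s$ times more data.

A *$q$-labelling* is a table of nonnegative integers $n_{a\ell}$, $1\le\ell\le q$, with $\sum_\ell n_{a\ell}\le n_a$. The first $n_{a1}$ samples of class $a$ go to pool 1, the next $n_{a2}$ to pool 2, and so on. The rest are discarded. A *learner* receives the pools as unordered sets, together with $\mathcal M$ and the table, and returns any classifier. Hard labels correspond to $q=2$.

Let $\Phi$ be the standard normal distribution function. We define $\zeta_q(s)$ as the supremum of the $z\ge0$ for which some sequence of $q$-labellings and learners achieves
$$\liminf_{p\to\infty}\ \inf_O\ \mathrm E[\text{accuracy}]\ \ge\ \Phi(\sqrt z/2).$$

Call $y\in\mathbb R^k$ *centered* if $\sum_ad_ay_a=0$, and set
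$$m(y)=\sum_ad_ay_a\mu_a,\qquad \|y\|_d^2=\sum_ad_ay_a^2 .$$
Give each pool a real value, and the discarded samples the value 0. Let $v_i$ be the value of sample $x_i$. Suppose that the average value in class $a$ tends to $y_a$, with $y$ centered, and that $\frac1{sp}\sum_iv_i^2\to V$. As its regularization $\gamma$ tends to infinity, the LS-SVM on the retained data becomes the *matched filter*
$$\beta=\frac1{sp}\sum_iv_ix_i=m(y)+\sqrt{\frac V{sp}}\,\xi+o(1),\qquad \xi\sim\mathcal N(0,I_p).\tag{1}$$
Hence $\beta^\top\mu_a\to m(y)^\top\mu_a$ and $\|\beta\|^2\to\|m(y)\|^2+V/s$ in probability. With threshold $\frac12m(y)^\top(\mu_{t_1}+\mu_{t_2})$, which depends on the means only through $\mathcal M$, the accuracy tends to
$$\Phi\left(\frac{\Delta^\top m(y)}{2\sqrt{\|m(y)\|^2+V/s}}\right).\tag{2}$$

For $s=1$ and unrestricted class labels, $V=\|y\|_d^2$. The best accuracy in (2) is then $\Phi(\sqrt\zeta/2)$, where
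$$\zeta=\max_{y\ \rm centered}\frac{(\Delta^\top m(y))^2}{\|m(y)\|^2+\|y\|_d^2}
=c_0\,e^\top\mathcal MP_c(I_k+c_0\mathcal MP_c)^{-1}\mathcal Me,\tag{3}$$
with $P_c=\operatorname{diag}(c)-cc^\top$ and $e=e_{t_1}-e_{t_2}$. This is the quantity $\zeta$ of [1]. Our aim is to compare it with $\zeta_q(s)$.

## 3. MAIN RESULTS

### 3.1. Technical Results

**Assumption 1 (Bounded means)** *The parameters $k$, $\mathcal M$, $d_a$ and $s\ge1$ are fixed as $p\to\infty$. Moreover $c_0\ge1$, and $\|\mu_a\|\le R$ for all $a$, where $R\ge1$.*

Set $c_{\min}=\min_ac_a$ and
$$\kappa=\min\left\{\sqrt k,\ 1+\tfrac12\sqrt{\log(1/c_{\min})}\right\}.$$
This quantity is small in practice: it is below 2.4 for a thousand classes of equal size. All proofs are in Section 6.

**Theorem 1 (Achievability)** *Let Assumption 1 hold and set $\Lambda=(c_0R^2/s^q)^{1/(q+1)}$. For even $q\ge2$,*
$$\sqrt{\frac{\zeta}{\zeta_q(s)}}\ \le\ 1+3\sqrt\Lambda+\frac\kappa{\sqrt s},$$
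*and a matched filter achieves this bound. For odd $q\ge3$, the inequality holds with its right-hand side multiplied by 30.*

**Theorem 2 (Converse)** *Let $q\ge2$, $R,s,\tau\ge1$ and $\Lambda\ge\max(2,\tau^2)$. There is a mixture of $2q+4$ classes satisfying Assumption 1, with $\|\Delta\|=2R$ and $c_0\le5\Lambda^{q+1}s^q$, such that:*

*(i) $\zeta\ge\frac{\tau^2}{1+\tau^2}\|\Delta\|^2$;*

*(ii) for every learner and Haar distributed $O$, with probability $1-e^{-\Omega(p)}$, all $q$-labellings simultaneously give*
$$\text{accuracy}\ \le\ \frac12+C\,\frac{Rq\tau}{\sqrt\Lambda}.$$
*Here $C$ is an absolute constant. Part (ii) remains true if the learner also receives all target samples with their true classes.*

Part (ii) covers the LS-SVM with any $\gamma$, the standard SVM, logistic regression and neural networks. Because it holds for all tables at once, it also covers a table selected from the data, even by exhaustive search on the true test error. It does not cover labelling individual samples according to their features, which could be used to encode an already trained classifier.

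**Corollary 1** *Fix $q\ge2$, $k\ge2q+4$ and $R\ge1$. Consider all mixtures satisfying Assumption 1 with at most $k$ classes and $c_0\le N$. As $N\to\infty$:*

- *the supremum of $\zeta/\zeta_q(1)$ is of exact order $N^{1/(q+1)}$;*
- *if $s\gg N^{1/q}$, then $\zeta/\zeta_q(s)$ is uniformly bounded, and is at most $1+o(1)$ for even $q$;*
- *if $s\ll N^{1/q}$, there are mixtures with $\zeta\to\|\Delta\|^2=4R^2$ and $\zeta_q(s)\to0$.*

The upper bounds follow from Theorem 1. For the lower bounds, take $\Lambda=(N/(5s^q))^{1/(q+1)}$ in Theorem 2, with $\tau=1$ for the first item and $\tau=\Lambda^{1/4}$ for the third.

An oracle knowing the means has signal-to-noise ratio $\|\Delta\|^2$. So real labels can approach oracle accuracy with $Np$ samples, while every method based on hard labels stays at chance with $o(N^{3/2})\,p$ samples.

**Proposition 1 (Odd alphabets)** *For odd $q\ge3$ and $s=1$, restricting the learner to matched filters changes the worst-case ratio in Corollary 1 to exact order $N^{1/q}$.*

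Thus the preference for matched filtering found in [1] does not survive every coarsening of the labels. Our optimal learner for odd $q$ uses one pool only through its covariance matrix. The ridge parameter it applies may be negative, a device known to help in other large dimensional problems [9].

### 3.2. Optimization of the labels

The construction for even $q$ starts from a centered $y$, in practice the maximizer of (3), and uses two operations.

*Clipping.* Let $x_*=\sum_ad_a(y_a)_+$. For $0<x\le x_*$, define $T_\pm(x)\ge0$ by
$$\sum_ad_a(\pm y_a-T_\pm(x))_+=x .$$
Let $y^x$ be $y$ clipped to $[-T_-(x),T_+(x)]$. It is centered, and $y^{x_*}=0$. Write $A_\pm=\{a:\pm y_a>T_\pm(x)\}$ and $d(A)=\sum_{a\in A}d_a$. Since $T_\pm'=-1/d(A_\pm)$ except at finitely many points,
$$y=y^x+\int_0^xg^t\,dt,\qquad g^x=\frac{1_{A_+}}{d(A_+)}-\frac{1_{A_-}}{d(A_-)}.\tag{4}$$
Each $g^x$ is a hard labelling. It merges the classes with the highest labels, merges those with the lowest, and drops the others. There are at most $k$ distinct $g^x$.

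*Rounding.* Let $K\ge1$ and consider the grid
$$\{0\}\cup\{\pm TK^{-i}:0\le i<q/2\}.\tag{5}$$
A class with label in $[-T,T]$ is split between the two neighboring grid points, in the proportions that preserve its average label. The samples sent to 0 are discarded.

Normalize the maximizer so that $\|m(y)\|^2+\|y\|_d^2=1$. Clip it at $x=\min(x_*,\sqrt\Lambda/(4R))$, and round with $T=R/\sqrt\Lambda$ and $K=s\Lambda$. Either this labelling or one of the $g^x$ achieves Theorem 1.

The cube root comes from balancing the two operations. For $q=2$ and $R=s=1$, clipping at level $T$ displaces $m(y)$ by a squared distance $O(T^{-2})$, while rounding creates noise $O(T\sqrt{c_0})$. Both are of order $c_0^{1/3}$ at $T=c_0^{-1/6}$.

### 3.3. Practical application

The candidates of Section 3.2, at most $k+1$ in number, are compared through (2). This only requires $\mathcal M$. The estimators of [1, Section 3.3], applied to $n'$ samples set aside from each class, are unbiased with variance $O(p/n'^2+1/n')$. So $n'=\lceil p^{3/4}\rceil$ suffices, and the masses are unaffected.

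After normalizing $V=1$, we have $\|y\|_d\le1$, so (2) and the threshold are continuous in $\mathcal M$ uniformly over labellings. The guarantee for even $q$ therefore survives when $\mathcal M$ is replaced by its estimate, projected on the positive semidefinite cone. For $q=2$, the resulting direction is simply the difference between the two pool centroids.

## 4. AN EXTREMAL EXAMPLE

We now describe the mixture of Theorem 2. Let $K=s\Lambda$ and $r=2q+2$. The source classes are indexed by $a=(j,\epsilon)$, with *tier* $j\in\{0,\dots,q\}$ and sign $\epsilon=\pm1$. Let $(e_a)$ be an orthonormal basis of $\mathbb R^r$, and set
$$u=\frac1{\sqrt r}\sum_ae_a,\qquad G=\sqrt\Lambda\,(I_r-uu^\top)+\tau uu^\top .$$
Source class $a=(j,\epsilon)$ has mass and mean
$$d_a=d_j:=\Lambda K^j,\qquad \mu_a^0=\epsilon\,d_j^{-1/2}Ge_a .\tag{6}$$
The targets have means $\pm Ru$ and mass $1/(R^2K)$ each. Then $\|\mu_a\|^2\le K^{-j}$ in tier $j$, and $c_0\le5\Lambda K^q$.

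Take $y_a=\epsilon/\sqrt{rd_j}$ on the sources and 0 on the targets. This vector is centered, $\|y\|_d=1$, and $m(y)=OGu=\tau Ou$. Substituting in (3) proves Theorem 2(i).

| Tier | Samples per class | Bound on the norm of the mean | Real labels |
|---|---|---|---|
| 0 | $\Lambda p$ | $1$ | $\pm(6\Lambda)^{-1/2}$ |
| 1 | $\Lambda^2p$ | $\Lambda^{-1/2}$ | $\pm(6\Lambda^2)^{-1/2}$ |
| 2 | $\Lambda^3p$ | $\Lambda^{-1}$ | $\pm(6\Lambda^3)^{-1/2}$ |

**Table 1.** The six source classes that defeat hard labels ($q=2$, $s=1$).

Each source mean is dominated by a component orthogonal to $u$, and these components cancel only when all classes are combined. A pool much larger than a class dilutes it, while a much smaller pool holds too little of it. With only $q$ pools, some tier is always badly served.

## 5. CONCLUDING REMARKS

Optimized real labels cannot be replaced by selecting and merging source classes. In the worst case, that replacement costs a factor of order $(n/p)^{1/3}$ in signal-to-noise ratio, or $(n/p)^{1/2}$ in sample size. No change of algorithm avoids the loss, but a few more label values reduce it quickly. These are worst-case statements for isotropic Gaussian noise, and the extremal mixture has classes of very different sizes. The sharp constants, and the size of the gap on real datasets, remain to be determined.

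## 6. PROOFS

We abbreviate $\zeta_q(s)$ to $\zeta_q$. By (2), every $q$-labelling with centered averages $y$ and second moment $V$ satisfies
$$\Delta^\top m(y)\le\sqrt{\zeta_q}\left(\|m(y)\|+\sqrt{V/s}\right).\tag{7}$$

### 6.1. Proof of Theorem 1 for even $q$

**Lemma 1** *Let $q$ be even and $K\ge1$. Suppose $\|y\|_d\le1$, $\max_a|y_a|\le T$, and $y$ is supported on classes of total mass $D\le K^q/T^2$. Then rounding to (5) gives $V\le2K$.*

*Proof.* Let $T_0=TK^{1-q/2}$ be the smallest positive grid point. If $|y_a|\ge T_0$, the values given to class $a$ have the sign of $y_a$ and modulus at most $K|y_a|$. Their mean square is thus at most $Ky_a^2$. Otherwise their mean square equals $T_0|y_a|$. Since $\sum_ad_a|y_a|\le\sqrt D$, we obtain $V\le K+T_0\sqrt D\le2K$. ∎

**Lemma 2** *Let $q$ be even, and let $\Lambda$ be any number with $K=s\Lambda\ge1$. Let $y$ be centered with $\|y\|_d\le1$. Suppose it is supported on at most $k$ classes, of total mass $D\le\Lambda K^q/R^2$, each of mass at least $c_{\min}D$. Then*
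$$\Delta^\top m(y)\le\sqrt{\zeta_q}\left(\|m(y)\|+3\sqrt\Lambda+\kappa/\sqrt s\right).$$

*Proof.* In the notation of (4),
$$\|g^x\|_d^2=-(T_++T_-)',\qquad \frac{d}{dx}\|y^x\|_d^2=-2(T_++T_-).$$
Integrating by parts,
$$\int_0^{x_*}x\|g^x\|_d^2\,dx=\int_0^{x_*}(T_++T_-)\,dx=\tfrac12\|y\|_d^2\le\tfrac12 .\tag{8}$$
We claim that
$$\int_0^{x_*}\|g^x\|_d\,dx\le\kappa.\tag{9}$$
The function $g^x$ is constant on each of at most $k$ intervals. On such an interval $(x_1,x_2)$ we have $(x_2-x_1)^2\le2\int_{x_1}^{x_2}x\,dx$. So Cauchy–Schwarz and (8) bound the integral by $\sqrt k$.

For the other bound, put $x_0=\sqrt{c_{\min}D/2}$. Then $\|g^x\|_d\le1/x_0$, so $x\le x_0$ contributes at most 1. Since $x_*\le\sqrt D/2$, Cauchy–Schwarz and (8) bound the remaining part, if any, by
$$\sqrt{\tfrac12\log(x_*/x_0)}\le\tfrac12\sqrt{\log(1/c_{\min})}.$$
This proves (9).

Now take $x=\min(x_*,\sqrt\Lambda/(4R))$. The inequality $(t-T)_+\le t^2/(4T)$ gives $T_\pm(x)\le1/(4x)$. As $y^{x_*}=0$, in either case $\max_a|y_a^x|\le R/\sqrt\Lambda$. Lemma 1 then rounds $y^x$ with $V/s\le2\Lambda$.

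Each $m(g^t)$ is a difference of two averages of means, so $\|m(g^t)\|\le2R$. Hence $\|m(y^x)\|\le\|m(y)\|+2Rx$. Apply (7) to the rounding of $y^x$ and to every $g^t$ in (4), and use (9):
$$\Delta^\top m(y)\le\sqrt{\zeta_q}\left(\|m(y)\|+4Rx+\sqrt{2\Lambda}+\kappa/\sqrt s\right).$$
We conclude with $4Rx\le\sqrt\Lambda$. ∎

Let $y$ maximize (3), normalized so that $\|m(y)\|^2+\|y\|_d^2=1$ and $\Delta^\top m(y)=\sqrt\zeta$. The $\Lambda$ of Theorem 1 satisfies $K\ge1$ and $\Lambda K^q=c_0R^2$, so Lemma 2 gives the result. Only the matched filters of Section 3.2 were used. ∎

### 6.2. Proof of Theorem 1 for odd $q$

Keep the same $y$ and write $m=m(y)$. Replace $\Lambda$ by $\max(\Lambda,2)$, and set $K=s\Lambda\ge2$ and $T=R/\sqrt{\Lambda K}$. Then $T^2c_0\le K^{q-1}$. If $c_0\le T^{-2}$, Lemma 2 with two labels suffices, so assume $c_0>T^{-2}$.

*Step 1: the labelling.* The classes with $|y_a|>T$ have total mass below $T^{-2}$. Add further classes until the mass reaches $T^{-2}$, taking only a part of mass $T^{-2}$ from any class larger than that. Such a part is treated as a class of its own. The resulting set $A$ has $T^{-2}\le d(A)\le2T^{-2}$. It contains at most $k$ classes, each of mass at least $c_{\min}d(A)$.

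Let $y'$ be $y$ with its entries on $A$ replaced by their $d$-weighted average, and let $z=y-y'$. Both vectors are centered and have $\|\cdot\|_d\le1$. The average is at most $d(A)^{-1/2}\le T$ in modulus, so $\max_a|y'_a|\le T$.

Split every class into halves. On the first halves, round $y'$ to $q-1$ values. By Lemma 1 and (1), the matched filter is $\beta'=m(y')+\xi'+o(1)$, where $\xi'$ is isotropic Gaussian and $\|\xi'\|^2\le4\Lambda+o(1)$. Put the second halves of the classes of $A$ in the last pool. Its size divided by $p$ tends to $\sigma=sd(A)/2\le K^2$.

*Step 2: the last pool.* Let $B$ be the map $z\mapsto m(z)$ on centered vectors supported on $A$, written in a $\|\cdot\|_d$-orthonormal basis. Let $S$ be $1/p$ times the centered scatter matrix of the last pool. Separating between-class and within-class scatter gives
$$S=YY^\top+W,\qquad Y=\sqrt{s/2}\,B+Z+o(1).$$
Here $Z$ has finitely many columns and independent $\mathcal N(0,1/p)$ entries. The matrix $pW$ is an independent standard Wishart matrix with $\sigma p+O(1)$ degrees of freedom.

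We use two facts from Marčenko–Pastur theory [10]. First, the least eigenvalue of $W$ tends to $\lambda_-=(\sqrt\sigma-1)_+^2$. Second, for $\gamma>-\lambda_-$, the quantity $\frac1p\operatorname{tr}(W+\gamma I)^{-1}$ tends to the unique $h>0$ satisfying
$$\gamma=\frac1h-\frac\sigma{1+h},\qquad \sigma\Big(\frac h{1+h}\Big)^2<1.$$

Take $\theta=1/(2K)$ and $h=\theta/(1-\theta)$, and define $\gamma$ by this equation. Then $h(\gamma+\lambda_-)$ equals $(1-\theta\sqrt\sigma)^2/(1-\theta)$ if $\sigma\ge1$, and $1-\theta\sigma$ otherwise. It is at least $1/4$ in both cases, since $\theta\sqrt\sigma\le1/2$. Therefore $H=h^{-1}(S+\gamma I)^{-1}$ satisfies $0\preceq H\preceq(4+o(1))I$ with probability tending to one.

By rotation invariance, $(W+\gamma I)^{-1}$ acts asymptotically as $hI$ in bilinear forms of bounded vectors independent of $W$. Also $Y^\top Y\to\frac s2B^\top B+I$. Woodbury's identity thus gives, for bounded deterministic $v,v'$,
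$$v^\top(H-F)v'\to0,\qquad F=\Big(I+\tfrac{s\theta}2BB^\top\Big)^{-1}=\Big(I+\frac{BB^\top}{4\Lambda}\Big)^{-1}.$$

*Step 3: the classifier.* Use the direction $\beta=H\beta'$. As $\xi'$ is independent of $H$, we have $\beta^\top\mu_a\to\mu_a^\top Fm(y')$. This limit is computable from $\mathcal M$, and it fixes the threshold. Since $m(y')=m-Bz$ and $\|F^{1/2}B\|\le2\sqrt\Lambda$,
$$\|\beta\|\le2\|F^{1/2}m(y')\|+4\|\xi'\|+o(1)\le2+12\sqrt\Lambda+o(1).$$
Hence
$$\Delta^\top Fm(y')\le\sqrt{\zeta_q}\,(2+12\sqrt\Lambda).\tag{10}$$

*Step 4: the missing signal.* We have $m=Fm(y')+Bz'$, where
$$z'=B^\top(4\Lambda I+BB^\top)^{-1}m+\Big(I+\frac{B^\top B}{4\Lambda}\Big)^{-1}z .$$
The singular value decomposition of $B$ gives $\|z'\|_d\le2$ and $\|Bz'\|\le1+\sqrt\Lambda$. The vector $z'$ is centered and supported on $A$, and $d(A)\le\Lambda K^2/R^2$. Lemma 2 with two labels, applied to $z'/2$, yields
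$$\Delta^\top Bz'\le\sqrt{\zeta_2}\,\big(1+7\sqrt\Lambda+2\kappa/\sqrt s\big).$$
Adding (10) and using $\zeta_2\le\zeta_q$ gives
$$\sqrt{\zeta/\zeta_q}\le3+19\sqrt\Lambda+2\kappa/\sqrt s.$$
This implies the stated bound for the original $\Lambda$, since $3+19\sqrt2<30$. ∎

### 6.3. Proof of Theorem 2(ii)

We use the mixture (6), and $C$ denotes absolute constants. Give the learner all labelled target samples. It can then add these to the pools itself, so we may assume that the pools contain only source samples.

Fix a table and let $n_\ell=\sum_an_{a\ell}$. Empty pools are ignored. Until Step 4, pool $\ell$ is replaced by $n_\ell$ independent draws from the mixture with weights $\pi_{a\ell}=n_{a\ell}/n_\ell$.

*Step 1: a hidden direction.* Let $N_j=sd_jp$. Say that pool $\ell$ *touches* tier $j$ if $K^{-1}<n_\ell/N_j<K$. A pool touches at most two tiers, so there are at most $2q$ touches in all. Hence either tier 0 is untouched, or some tier $j\ge1$ is touched at most once. Fix such a tier $j$.

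Choose a unit vector $t\in\mathbb R^r$ with nonnegative entries, supported on tier $j$. If a pool $\ell$ touches this tier, choose it so that
$$n_{(j,+)\ell}\,t_{(j,+)}=n_{(j,-)\ell}\,t_{(j,-)}.$$
Set $w=G^{-1}t/\|G^{-1}t\|$ and $\rho_a=w^\top\mu_a^0$.

Since $u^\top t\ge r^{-1/2}$, the component of $G^{-1}t$ along $u$ is at least $1/(\tau\sqrt r)$. Its component orthogonal to $u$ has norm at most $\Lambda^{-1/2}$. Thus
$$\|w-u\|\le\tau\sqrt{r/\Lambda}.\tag{11}$$
For a source class of sign $\epsilon$, we have $\rho_a=\epsilon\,t_ad_a^{-1/2}/\|G^{-1}t\|$. So $\rho_a=0$ for sources outside tier $j$, and $\rho_a^2\le r\tau^2/d_j$ inside it. The touching pool, if there is one, satisfies $\sum_an_{a\ell}\rho_a=0$.

*Step 2: a second moment bound.* Let $\mathrm P$ be the joint law of $O$ and the data. Let $\mathrm P_0$ be the same law with every mean $\mu_a$ replaced by $\nu_a=\mu_a-\rho_aOw$. Write $\phi_\mu$ for the density of $\mathcal N(\mu,I_p)$, and $f_\ell=\sum_a\pi_{a\ell}(\phi_{\mu_a}-\phi_{\nu_a})$. By convexity of $1/x$, the chi-square divergence of one draw from pool $\ell$, given $O$, satisfies
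$$\chi_\ell^2=\int\frac{f_\ell^2}{\sum_b\pi_{b\ell}\phi_{\nu_b}}\le\sum_b\pi_{b\ell}\int\frac{f_\ell^2}{\phi_{\nu_b}} .$$

For $\|\nu\|\le1$, the map $\mu\mapsto\phi_\mu\in L^2(1/\phi_\nu)$ has first and second derivatives bounded by $C$ on the unit ball. Indeed,
$$\frac{\phi_\mu}{\phi_\nu}(x)=\exp\Big((\mu-\nu)^\top(x-\nu)-\tfrac12\|\mu-\nu\|^2\Big),$$
and its directional derivatives of order at most two involve at most three Gaussian coordinates. The segment from $\nu_a$ to $\mu_a$ lies in the ball of radius $\|\mu_a\|\le1$. Consequently, in this Hilbert norm, $\phi_{\mu_a}-\phi_{\nu_a}$ is within $C|\rho_a|\|\mu_a\|$ of $\rho_a\,\partial_{Ow}\phi_\mu|_{\mu=0}$. It follows that
$$n_\ell\chi_\ell^2\le\frac C{n_\ell}\Big(\Big|\sum_an_{a\ell}\rho_a\Big|+\sum_an_{a\ell}|\rho_a|\,\|\mu_a\|\Big)^2.\tag{12}$$

Pool $\ell$ contains at most $\min(n_\ell,2N_j)$ samples of tier $j$. There are two cases.

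- If it does not touch tier $j$, then $\min(n_\ell,2N_j)^2/n_\ell\le4N_j/K$.
- If it does, the first sum in (12) vanishes. Also $j\ge1$, so $\|\mu_a\|^2\le1/K$ on the tier, and $\min(n_\ell,2N_j)^2/n_\ell\le2N_j$.

In both cases,
$$n_\ell\chi_\ell^2\le C\,\frac{r\tau^2}{d_j}\,\frac{N_j}K=C\,\frac{r\tau^2p}\Lambda .$$
There are at most $2p/(R^2\Lambda)$ target samples, and each has $1+\chi^2=e^{\rho_a^2}\le e^{R^2}$. Multiplying over all samples,
$$\mathrm E_0\Big[\Big(\frac{d\mathrm P}{d\mathrm P_0}\Big)^2\Big]\le e^{pI},\qquad I:=\frac{Cq^2\tau^2}\Lambda.\tag{13}$$

*Step 3: from the data to the accuracy.* Let $\psi:\mathbb R^p\to[-1,1]$ be the expected $\pm1$ output of the learned classifier. With $\xi\sim\mathcal N(0,I_p)$, set
$$\Psi(v)=\tfrac14\,\mathrm E_\xi\big[\psi(Rv+\xi)-\psi(-Rv+\xi)\big].$$
The accuracy equals $\frac12+\Psi(Ou)$. The function $\Psi$ is odd and $R/2$-Lipschitz.

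Under $\mathrm P_0$, the data depend on $O$ only through its restriction to $\mathbb R^r\cap w^\perp$. Given this restriction and $\psi$, the vector $Ow$ is uniform on a unit sphere of dimension $p-r$.

Lévy's inequality [11, Theorem 2.3] states that, on the unit sphere of dimension $D$, an $L$-Lipschitz function exceeds its median by more than $L\varepsilon$ with probability at most $e^{-(D-1)\varepsilon^2/2}$. Here the median is zero. So the event $E=\{\Psi(Ow)>\frac R2\sqrt{8I}\}$ has $\mathrm P_0(E)\le e^{-4(p-r-1)I}$. By Cauchy–Schwarz and (13), $\mathrm P(E)\le e^{-pI}$ for large $p$. Outside $E$, (11) gives
$$\Psi(Ou)\le\frac R2\Big(\sqrt{8I}+\tau\sqrt{r/\Lambda}\Big)\le C\,\frac{Rq\tau}{\sqrt\Lambda}.$$

*Step 4: exact counts and all tables.* The actual pools have the law of the independent pools conditioned on their class counts being $(n_{a\ell})$. A multinomial vector with $n_\ell$ trials, $k$ categories and integer mean equals that mean with probability at least $(n_\ell+1)^{-k}$ [12, Theorem 11.1.4]. Conditioning therefore costs a factor at most $(n+1)^{kq}$, where $n=O(p)$ is the total sample size. There are also at most $(n+1)^{kq}$ tables. The bound thus fails for some table with probability at most $(n+1)^{2kq}e^{-pI}=e^{-\Omega(p)}$. ∎

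### 6.4. Proof of Proposition 1

Theorem 1 with $q-1$ labels gives the upper bound.

For the lower bound, take the mixture (6) built for $q-1$ labels, with $s=\tau=1$ and $\Lambda=(N/5)^{1/q}$. Define touches by the number of source samples in each pool. Each of the $q$ pools touches at most one of the $(q+1)/2$ tiers $0,2,\dots,q-1$. So one of these tiers is touched at most once. Choose $w$ for it as in Step 1 above.

The estimates of Step 2 for the first sum in (12), together with the bound on the number of target samples, give
$$\sum_\ell\frac1{n_\ell}\Big(\sum_an_{a\ell}\rho_a\Big)^2\le\frac{Cq^2p}\Lambda,$$
where target samples are now included in the pools. For any pool values, Cauchy–Schwarz then yields $|(Ow)^\top m(y)|\le Cq\sqrt{V/\Lambda}$. Combining this with (11),
$$\frac{(\Delta^\top m(y))^2}{\|m(y)\|^2+V}\le\frac{CR^2q^2}\Lambda,$$
whereas $\zeta\ge2R^2$. ∎
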